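# A short proof of the efficiency of calibration estimators for causal mediation effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal mediation analysis requires the estimation of a mean that combines the outcome under one treatment with the mediator under another. Chan, Imai, Yam and Zhang (2016) estimate this mean by two successive calibration steps, and their main theorem states that the estimator is consistent, asymptotically normal and semiparametric efficient. We derive this theorem from two short lemmas about a single calibration step, each applied twice. Every stochastic remainder is bounded by a second moment. No population optimization problem, linearization of the estimated coefficients or empirical process theory is needed. We make explicit two standard sieve conditions that are tacit in the original statement, and show by counterexamples that the theorem is false if either is omitted.

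## 1. Introduction

Natural direct and indirect effects describe how much of a treatment effect is transmitted by an intermediate variable (Robins and Greenland, 1992; Pearl, 2001). They are identified under sequential ignorability (Imai, Keele and Yamamoto, 2010), and their efficiency bounds were obtained by Tchetgen Tchetgen and Shpitser (2012). Building on Chan, Yam and Zhang (2016), Chan, Imai, Yam and Zhang (2016; henceforth CIYZ) proposed to attain these bounds by weighting alone. The controls are first weighted to resemble the whole sample. The treated units are then weighted to resemble the weighted controls.

In this article, we give a short proof of Theorem 1 of CIYZ. The main difficulty is that the target of the second step is estimated from the same data. CIYZ introduce population optimizers for each sieve dimension $K$, compare them with the true weights, and then compare the sample optimizers with them. Their rate deteriorates from $\sqrt{K/N}$ in the first step to $\sqrt{K^5/N}$ in the second.

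Later work treats related estimators. For a single step, Wang and Zubizarreta (2020) prove efficiency using bracketing entropy. Han and Ding (2026) give a projection argument for a single step with linear weights and bounded conditional variances. Huang, Huang, Linton and Zhang (2022) estimate mediation effects by ratios of separately calibrated weights. The closest work is Kawato (2026), who shows that the errors of sequential balancing weights accumulate additively and proves efficiency of an estimator augmented by fitted regressions. Our comparisons with CIYZ and Kawato rest on their own descriptions of their arguments; we have not seen the supplement of the former or the appendix of the latter.

Our proof rests on two properties of one calibration step. First, the step returns weights that are as accurate as its target, in the same empirical norm. Second, it converts a weighted mean of any variable into a target-weighted mean of that variable's regression function, plus an i.i.d. average. Two such conversions produce the efficient influence function term by term. The dependence of the second step on the first never has to be differentiated.

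The individual devices are known. The Gram matrix bound is that of Newey (1997). Localizing a concave objective is standard (Hirano, Imbens and Ridder, 2003; Wang and Zubizarreta, 2020). That exact balance performs a regression adjustment was observed by Deville and Särndal (1992) and Zhao and Percival (2017). Conditioning on weights that do not use the outcome appears in Athey, Imbens and Wager (2018) and, sequentially, in Viviano and Bradic (2021). Our contribution is to show that these devices suffice for the nonlinear, unaugmented two-step estimator, with only a second moment of the outcome.

One qualification is necessary. Read literally, the assumptions of CIYZ neither bound the size of the orthonormal polynomials nor ensure that the functions these polynomials approximate are smooth enough. We state these requirements as (S1) and (S2). Both hold when the covariate density is bounded away from zero and the calibration function is infinitely differentiable. Neither can be omitted.

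Section 2 contains the complete proof. Section 3 records extensions, Section 4 gives the counterexamples, and Section 5 concludes.

## 2. The Proposed Proof

### 2.1. The framework

We observe $N$ independent copies of $(T,X,M,Y)$, consisting of a binary treatment, covariates, a mediator and an outcome. Write $M(t)$ and $Y(t,m)$ for the potential mediators and outcomes. The parameter is $\theta_0=\mathbb E\,Y(1,M(0))$. Assumptions are numbered as in CIYZ.

**Assumption 1.** We have $M=M(T)$ and $Y=Y(T,M)$. For all $t,t',m$, the pair $\{Y(t',m),M(t)\}$ is independent of $T$ given $X$, and $Y(t',m)$ is independent of $M(t)$ given $T=t$ and $X$. The functions $f_{T|X}$ and $f_{M|T,X}$ are positive on the supports.

Define two regression functions and two weight functions:
$$
\begin{aligned}
\mu(x,m)&=\mathbb E(Y\mid T=1,X=x,M=m), &\quad \eta(x)&=\mathbb E\{\mu(X,M)\mid T=0,X=x\},\\
q(x)&=\frac1{f_{T|X}(0\mid x)}, & w(x,m)&=\frac{f_{M|T,X}(m\mid 0,x)}{f_{T|X}(1\mid x)\,f_{M|T,X}(m\mid 1,x)}.
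\end{aligned}
$$
The functions $q$ and $w$ are $Nq_0$ and $Nr_0$ in CIYZ. Like CIYZ, we take two facts from the literature. Under Assumption 1, $\theta_0=\mathbb E\,\eta(X)$ (Imai, Keele and Yamamoto, 2010). The semiparametric efficiency bound for $\theta_0$ is $\mathbb E S^2$, where
$$
S=Tw(X,M)\{Y-\mu(X,M)\}+(1-T)q(X)\{\mu(X,M)-\eta(X)\}+\eta(X)-\theta_0
$$
(Tchetgen Tchetgen and Shpitser, 2012).

We write $\mathbb P_N$ for the sample average, $\|h\|^2=\mathbb Eh^2$ and $\|h\|_N^2=\mathbb P_Nh^2$. The supremum norm on the support is $\|h\|_\infty$, and $|\cdot|$ is the Euclidean or Frobenius norm.

### 2.2. Calibration estimation of $\theta_0$

List the monomials in order of total degree. Let $\mathcal U$ be the span of the first $K$ monomials in $x$, and $\mathcal V$ the span of the first $L\asymp K$ monomials in $(x,m)$. Given a strictly concave function $\rho$, the estimator of CIYZ is defined by
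$$
\begin{aligned}
\hat q&=\rho'(\hat g_q), &\quad \hat g_q&=\arg\max_{f\in\mathcal U}\ \mathbb P_N[(1-T)\rho(f)-f],\\
\hat w&=\rho'(\hat g_w), & \hat g_w&=\arg\max_{f\in\mathcal V}\ \mathbb P_N[T\rho(f)-(1-T)\hat qf],
\end{aligned}
$$
and
$$
\hat\theta_{0K}=\mathbb P_N[T\hat wY].
$$
CIYZ express these problems in orthonormal bases, but the estimator depends only on the spans.

### 2.3. Asymptotic properties

The remaining assumptions of CIYZ are as follows.

**Assumption 2.** $\mathbb EY^2<\infty$.

**Assumption 3.** The supports of $X$ and $M$ are products of $r_1$ and $r_2$ compact intervals. Put $r=r_1+r_2$.

**Assumption 4.** The functions $f_{T|X}$ and $f_{M|T,X}$ take values in a compact subinterval of $(0,1)$.

**Assumption 5.** $q\in C^s$ and $w\in C^{s'}$, where $s>16r_1$ and $s'>19r$.

**Assumption 6.** $\mu\in C^d$ and $\eta\in C^{d'}$, where $d>3r/2$ and $d'>3r_1/2$.

**Assumption 7.** $K\asymp N^\nu$, where $\max\{(s'/r-2)^{-1},(s/r_1+1)^{-1}\}<\nu<1/17$.

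**Assumption 8.** $\rho\in C^3(\mathbb R)$, $\rho''<0$, and the range of $\rho'$ contains the ranges of $q$ and $w$.

CIYZ write $K=O(N^\nu)$ in Assumption 7. We read this as an exact order, since the lower bound on $\nu$ would otherwise be vacuous. The two sieve conditions concern
$$
\zeta=\sup_{0\ne h\in\,\mathcal U\cup\mathcal V}\frac{\|h\|_\infty}{\|h\|},\qquad g_q=(\rho')^{-1}\circ q,\qquad g_w=(\rho')^{-1}\circ w.
$$

**(S1)** $\zeta^2K/N\to0$.

**(S2)** The smoothness in Assumption 5 carries over to $g_q$ and $g_w$; that is, $g_q\in C^s$ and $g_w\in C^{s'}$.

Condition (S1) is what turns the coefficient rate $\sqrt{K/N}$ in Lemma 3 of CIYZ into uniform convergence of weights. If $X$ has a density bounded away from zero, then so does $(X,M)$, and $\zeta=O(K)$ (Newey, 1997). Under Assumption 7, even $\zeta=O(K^8)$ suffices.

Condition (S2) underlies the rates in Lemma 2 of CIYZ, since the polynomials approximate $g_q$ and $g_w$ rather than $q$ and $w$. It follows from Assumptions 5 and 8 when $\rho$ is infinitely differentiable.

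Two lemmas precede the theorem. Both concern the following generic calibration step. Let $A\in\{0,1\}$ and $Z$ be functions of one observation. Let $\mathcal H\neq\{0\}$ be a nonrandom finite-dimensional space of functions of $Z$, depending on $N$. Let $\hat a_1,\dots,\hat a_N$ be target weights that depend on the data only through $\mathcal D=(A_i,Z_i)_{i\le N}$. Define
$$
F(f)=\mathbb P_N[A\rho(f)-\hat af],\qquad \hat g=\arg\max_{f\in\mathcal H}F(f),\qquad \hat b=A\rho'(\hat g),
$$
with $\hat b=0$ if there is no unique maximizer. Thus $\hat b$ also depends only on $\mathcal D$.

The true target is a bounded function $a$ of $(A,Z)$, and the true weight is $b=A\rho'(g(Z))$ for a bounded function $g$. Neither depends on $N$. We suppose that $\rho''$ is continuous and negative, and that for a constant $\kappa>0$ and positive sequences $\zeta,\delta$:

- **(C1)** $\Pr(A=1\mid Z)\ge\kappa$ and $\mathbb E(b-a\mid Z)=0$.
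- **(C2)** $\|h\|_\infty\le\zeta\|h\|$ on $\mathcal H$, $\ \zeta\delta\to0$, $\ \dim\mathcal H=O(N\delta^2)$, and $\inf_{h\in\mathcal H}\|g-h\|_\infty=O(\delta)$.
- **(C3)** $\|\hat a-a\|_N=O_p(\delta)$.

Note that $\zeta\ge1$, so $\delta\to0$.

Both lemmas use the fact that the true weights nearly balance the target. Let $\mathcal W$ be any nonrandom space of square-integrable functions of $Z$ with $\dim\mathcal W=O(N\delta^2)$, and let $v$ be the vector of an orthonormal basis. By (C1), $(b-a)v$ has mean zero, so
$$
\mathbb E\,\big|\mathbb P_N[(b-a)v]\big|^2\le\|b-a\|_\infty^2\,\dim\mathcal W/N=O(\delta^2).
$$
The Cauchy–Schwarz inequality and (C3) then give, uniformly in $h\in\mathcal W$,
$$
\big|\mathbb P_N[(b-\hat a)h]\big|\le\big|\mathbb P_N[(b-a)v]\big|\,\|h\|+\|a-\hat a\|_N\|h\|_N\le O_p(\delta)\,(\|h\|+\|h\|_N).\tag{2.1}
$$

The first lemma shows that calibration reproduces condition (C3).

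**Lemma 1.** *Under (C1)–(C3), with probability tending to one, $F$ has a unique maximizer and*
$$
\mathbb P_N[(\hat b-\hat a)h]=0\quad\text{for all }h\in\mathcal H.\tag{2.2}
$$
*Moreover, $\|\hat b-b\|_N=O_p(\delta)$ and $\max_i|\hat b_i-b_i|=o_p(1)$.*

*Proof.* Let $v$ be an orthonormal basis of $\mathcal H$. By (C2), $|v|\le\zeta$, and hence
$$
\mathbb E\,\big|\mathbb P_N[Avv^\top]-\mathbb E[Avv^\top]\big|^2\le\mathbb E|v|^4/N\le\zeta^2\dim\mathcal H/N\to0.
$$
The same bound holds without the factor $A$. Since $\mathbb E[Ah^2]\ge\kappa\|h\|^2$, we may work on an event of probability tending to one on which
$$
\tfrac\kappa2\|h\|^2\le\mathbb P_N[Ah^2]\le\|h\|_N^2\le2\|h\|^2\quad\text{for all }h\in\mathcal H.\tag{2.3}
$$
On this event $F$ is strictly concave.

Choose $g_N\in\mathcal H$ with $\|g_N-g\|_\infty=O(\delta)$, and let $B=\{h\in\mathcal H:\|h\|\le1/\zeta\}$. For large $N$ and all $h\in B$, the functions $g$ and $g_N+h$ take values in the fixed interval $\{t:|t|\le\|g\|_\infty+2\}$. On this interval $-C\le\rho''\le-c$ for positive constants $c,C$. By Taylor's theorem, (2.1) and (2.3), for all $h\in B$,
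$$
\begin{aligned}
F(g_N+h)-F(g_N)&\le\mathbb P_N[A\{\rho'(g_N)-\rho'(g)\}h]+\mathbb P_N[(b-\hat a)h]-\tfrac c2\,\mathbb P_N[Ah^2]\\
&\le R\,\|h\|-\tfrac{c\kappa}4\|h\|^2,
\end{aligned}
$$
where $0\le R=O_p(\delta)$ does not depend on $h$.

Let $\hat h$ maximize the left side over the compact ball $B$. The maximum is nonnegative, so $\|\hat h\|\le4R/(c\kappa)=O_p(\delta)$. Because $\zeta\delta\to0$, the point $\hat h$ is interior to $B$ with probability tending to one. Strict concavity then makes $\hat g=g_N+\hat h$ the unique global maximizer, and (2.2) is its first-order condition.

Finally, $|\hat b-b|\le C(|\hat h|+|g_N-g|)$, where $\|\hat h\|_N=O_p(\delta)$ by (2.3) and $\|\hat h\|_\infty=O_p(\zeta\delta)$ by (C2). This gives the last two claims. ∎

The second lemma transfers a weighted mean from the calibrated weights to their target.

**Lemma 2.** *Assume (C1)–(C3). Let $U$ be a fixed square-integrable function of one observation, and put $\gamma(Z)=\mathbb E(U\mid A=1,Z)$. If $\sqrt N\,\delta\,\inf_{h\in\mathcal H}\|\gamma-h\|\to0$, then*
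$$
\mathbb P_N[\hat bU]=\mathbb P_N[b(U-\gamma)]+\mathbb P_N[\hat a\gamma]+o_p(N^{-1/2}).
$$

*Proof.* The function $\gamma$ is square integrable, because $\kappa\,\mathbb E\gamma^2\le\mathbb E[A\gamma^2]\le\mathbb EU^2$. The remainder in the claimed expansion is exactly
$$
\mathbb P_N[(\hat b-b)(U-\gamma)]+\mathbb P_N[(\hat b-\hat a)\gamma].
$$

For the first term, condition on $\mathcal D$. The factors $\hat b_i-b_i$ are then constants that vanish when $A_i=0$, so the summands are independent with mean zero. With $\sigma^2=\mathbb E\{(U-\gamma)^2\mid A,Z\}$, the conditional variance is at most
$$
N^{-1}\max_i(\hat b_i-b_i)^2\ \mathbb P_N\sigma^2=o_p(N^{-1}),
$$
by Lemma 1 and $\mathbb E\sigma^2<\infty$. The conditional Chebyshev inequality shows that the term is $o_p(N^{-1/2})$.

For the second term, let $e$ be $\gamma$ minus its $L^2$ projection on $\mathcal H$. By (2.2), with probability tending to one,
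$$
\mathbb P_N[(\hat b-\hat a)\gamma]=\mathbb P_N[(\hat b-b)e]+\mathbb P_N[(b-\hat a)e].
$$
Apply Cauchy–Schwarz and Lemma 1 to the first summand, and (2.1) with $\mathcal W=\operatorname{span}(e)$ to the second. The sum is $O_p(\delta)(\|e\|+\|e\|_N)$. Since $e$ is nonrandom, $\mathbb E\|e\|_N^2=\|e\|^2$, so the sum is $O_p(\delta\|e\|)=o_p(N^{-1/2})$. ∎

We can now prove the main theorem of CIYZ.

**Theorem 1.** *Under Assumptions 1–8, (S1) and (S2), the estimator $\hat\theta_{0K}$ is well defined with probability tending to one, and*

1. *$\hat\theta_{0K}\to\theta_0$ in probability;*
2. *$\sqrt N(\hat\theta_{0K}-\theta_0)\to\mathcal N(0,\mathbb ES^2)$ in distribution, so the semiparametric efficiency bound is attained.*

*Proof.* Take $\delta=\sqrt{K/N}$ and apply the lemmas with the following choices.

| Step | $A$ | $Z$ | $\mathcal H$ | $\hat a$ | $a$ | $g$ | $b$ | $U$ | $\gamma$ |
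|---|---|---|---|---|---|---|---|---|---|
| 1 | $1-T$ | $X$ | $\mathcal U$ | $1$ | $1$ | $g_q$ | $(1-T)q$ | $\mu(X,M)$ | $\eta$ |
| 2 | $T$ | $(X,M)$ | $\mathcal V$ | $(1-T)\hat q$ | $(1-T)q$ | $g_w$ | $Tw$ | $Y$ | $\mu$ |

For (C1), Assumption 4 and Bayes' rule give the lower bound $\kappa$, together with
$$
\mathbb E\{(1-T)q\mid X\}=1,\qquad \mathbb E(Tw\mid X,M)=\frac{f_{M|T,X}(M\mid0,X)}{f_{M|X}(M\mid X)}=\mathbb E\{(1-T)q\mid X,M\}.
$$

For (C2), we use Jackson's theorem: a $C^k$ function on a compact box in $\mathbb R^p$ is within uniform distance $O(K^{-k/p})$ of the span of the first $K$ monomials (Lorentz, 1986; Newey, 1997). By (S2), the errors for $g_q$ and $g_w$ are $O(K^{-s/r_1})$ and $O(K^{-s'/r})$. By Assumption 7, both are $O(K/N)$, hence $O(\delta)$. Both dimensions are $O(K)=O(N\delta^2)$, and $\zeta\delta\to0$ is (S1).

By Jackson's theorem and Assumption 6, the errors for $\eta$ and $\mu$ are $o(K^{-3/2})$. Since $\sqrt N\delta=\sqrt K$, the rate condition of Lemma 2 holds in both steps.

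Condition (C3) is trivial in Step 1. In Step 2 it is the conclusion of Lemma 1 for Step 1, and $\hat q$ depends only on $(T_i,X_i)_{i\le N}$, as required.

Lemma 1 therefore gives existence. Lemma 2, applied to Step 2 and then to Step 1, gives
$$
\begin{aligned}
\hat\theta_{0K}&=\mathbb P_N[Tw(Y-\mu)]+\mathbb P_N[(1-T)\hat q\mu]+o_p(N^{-1/2})\\
&=\mathbb P_N[Tw(Y-\mu)]+\mathbb P_N[(1-T)q(\mu-\eta)]+\mathbb P_N\eta+o_p(N^{-1/2})\\
&=\theta_0+\mathbb P_NS+o_p(N^{-1/2}).
\end{aligned}
$$
The variable $S$ has mean zero. Its variance is finite by Assumption 2 and the boundedness of $q,w,\mu,\eta$. Both claims follow from the central limit theorem. ∎

## 3. Extensions of the Proposed Proof

### 3.1. Other rate conditions

Suppose that $\zeta=O(K)$. The proof above is unchanged if the numerical restrictions in Assumptions 5–7 are weakened to
$$
d>r/2,\qquad d'>r_1/2,\qquad \max\{(2s/r_1+1)^{-1},(2s'/r+1)^{-1}\}\le\nu<1/3.
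$$

Alternatively, keep Assumptions 5–7 and replace (S2) by the weaker uniform approximation rates $O(\zeta K^{-s/(2r_1)})$ and $O(\zeta K^{-s'/(2r)})$ for $g_q$ and $g_w$. The proof then works with $\delta=K^{3/2}N^{-1/2}$. These rates follow from the conclusion of Lemma 2 of CIYZ, because $(\rho')^{-1}$ is locally Lipschitz. Thus, when $\zeta=O(K)$, the argument covers every case in which that conclusion is valid.

### 3.2. Natural effects and multiple mediators

Let $Z_1=X$ and $Z_{j+1}=(Z_j,M_j)$ for mediators $M_1,\dots,M_{J-1}$. Fix treatment values $t_1,\dots,t_J$ and put $A_j=\mathbf 1\{T=t_j\}$. Starting from $\hat b_0=b_0=1$, obtain $\hat b_j$ by calibrating the group $A_j=1$ to the target $\hat b_{j-1}$ on a space $\mathcal H_j$ of functions of $Z_j$. Define
$$
b_j=A_j\frac{\mathbb E(b_{j-1}\mid Z_j)}{\Pr(A_j=1\mid Z_j)},\qquad\gamma_{J+1}=Y,\qquad\gamma_j=\mathbb E(\gamma_{j+1}\mid A_j=1,Z_j).
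$$

**Corollary 2.** *Suppose that $\mathbb EY^2<\infty$ and that $b_j=A_j\rho'(g_j(Z_j))$ with $g_j$ bounded. Suppose also that every step satisfies (C1), (C2) and the rate condition of Lemma 2 for $\gamma_j$, with a common $\delta$. Then*
$$
\mathbb P_N[\hat b_JY]=\mathbb P_N\Big[\gamma_1+\sum_{j=1}^Jb_j(\gamma_{j+1}-\gamma_j)\Big]+o_p(N^{-1/2}).
$$

*Proof.* Since $T$ is binary, $(A_j,Z_j)$ determines $(A_{j-1},Z_{j-1})$, so each target depends only on the permitted data. Apply Lemma 1 for $j=1,\dots,J$, and then Lemma 2 for $j=J,\dots,1$. ∎

The case $J=1$ estimates $\mathbb E\,Y(t_1,M(t_1))$. The case $J=2$ with $(t_1,t_2)=(1,0)$ estimates $\mathbb E\,Y(0,M(1))$. Subtracting the expansions gives the limit laws of the estimated natural direct, natural indirect and pure indirect effects.

## 4. Two Counterexamples

We now show that neither sieve condition can be deleted from Theorem 1. Nothing in this section is used in its proof. In both examples $r_1=r_2=1$, the mediator is uniform on $[-1,1]$ and independent of $(T,X)$, and $M(t)=M$, $Y(t,m)=Y$. The weights $q,w$ are infinitely differentiable, and Assumptions 1–8 hold for any $\nu\in(0,1/17)$.

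### 4.1. Without (S1), the estimator need not exist

Let $X=E/(1+E)$ with $E$ standard exponential, and let $T$ be an independent fair coin. Take $Y=0$ and $\rho(t)=-e^{-t}$. Then $q=w=2$, so (S2) holds.

If $\hat g_q$ exists, its first-order conditions express $\mathbb P_NX^{K-1}$ as a convex combination of the control values $X_i^{K-1}$. With probability $1/2$ the unit with the largest $X$ is treated. On that event, existence forces $X_{(N)}^{K-1}/N\le X_{(N-1)}^{K-1}$ for the top two order statistics, and therefore
$$
\frac{\log N}{K-1}\ge\log\frac{X_{(N)}}{X_{(N-1)}}\ge X_{(N)}-X_{(N-1)}\ge\frac{E_{(N)}-E_{(N-1)}}{(1+E_{(N)})^2}.
$$
The last numerator is standard exponential and the denominator is $O_p(\log^2N)$. Since $K\asymp N^\nu$, this inequality has probability tending to zero. The estimator thus fails to exist with probability at least $1/2-o(1)$.

### 4.2. Without (S2), the bias can dominate

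Let $X$ be uniform on $[-1,1]$ and $\Pr(T=1\mid X)=1/(4+X)$. Then $w=4+x$, $q=(4+x)/(3+x)$ and $\zeta=O(K)$, so (S1) holds.

Choose $\psi\in C^4(\mathbb R)$ with bounded nonnegative derivative and $\psi(t)=t_+^5$ for $t\le1$. Define $\rho$ by
$$
(\rho')^{-1}(y)=1-y-\psi(y-4).
$$
Then $\rho\in C^5(\mathbb R)$, $\rho'$ has range $\mathbb R$, and $\rho''\le-c<0$ everywhere. The function $g_q=1-q$ is infinitely differentiable, whereas $g:=g_w=-3-x-x_+^5$ is only $C^4$. Put $Y=g(X)$, so that $\mu=\eta=g$ satisfies Assumption 6. We claim that
$$
\sqrt N(\hat\theta_{0K}-\theta_0)\to+\infty\quad\text{in probability.}
$$

We first bound from below the residual $e$ of $g$ after projection on $\mathcal V$. Let $j\asymp\sqrt K$ be the least even integer exceeding every degree in $\mathcal V$. The Legendre polynomial $P_j(X)$ is orthogonal to $\mathcal V$ and has norm $(2j+1)^{-1/2}$. For $j\ge6$, Rodrigues' formula and integration by parts give
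$$
\big|\mathbb E[gP_j]\big|=\frac12\left|\int_0^1x^5P_j(x)\,dx\right|=\frac{60\,(j-6)!}{2^j\,j!}\binom j{j/2-3}\asymp j^{-13/2}.
$$
Hence $\|e\|\ge c_1K^{-3}$, where $c_1,c_2$ denote positive constants.

Also $\|e\|_\infty\le\|g\|_\infty+\zeta\|g\|=O(K)$. On $\mathcal W=\mathcal V+\operatorname{span}(e)$ we therefore have $\|h\|_\infty\le O(K^4)\|h\|$. As $K^9/N\to0$, the proof of (2.3) applies to $\mathcal W$ with $A=T$.

Take $\delta=\sqrt{K/N}$, and let $\hat a,b,\hat b$ be as in Step 2. Both lemmas still apply to Step 1. Lemma 1 gives (C3) for Step 2, so (2.1) holds on $\mathcal W$. Lemma 2 gives $\mathbb P_N[\hat ag]=\theta_0+O_p(N^{-1/2})$.

On the event (2.3), the second objective is strongly concave. Thus $\hat g_w$ exists and (2.2) holds on $\mathcal V$. Put $h=g-\hat g_w\in\mathcal W$. Since $\rho''\le-c$, we have $(\hat b-b)h\ge cTh^2$, and so
$$
\hat\theta_{0K}-\mathbb P_N[\hat ag]=\mathbb P_N[(\hat b-b)h]+\mathbb P_N[(b-\hat a)h]\ge\tfrac{c\kappa}2\|h\|^2-O_p(\delta)\|h\|.
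$$
Now $\|h\|\ge\|e\|\ge c_1K^{-3}$ and $\delta=o(K^{-3})$. The right side is therefore at least $c_2K^{-6}$ with probability tending to one. Since $\sqrt NK^{-6}\to\infty$, the claim follows.

## 5. Concluding remarks

The efficiency of the two-step estimator follows from two facts about a single step. Calibration preserves the accuracy of its target, and exact balance passes a weighted mean back to that target at the cost of one term of the influence function. The same two facts handle any fixed number of mediators. The counterexamples show that a condition on the covariate distribution, and smoothness on the scale of $(\rho')^{-1}$, belong in the statement of the theorem. We have not treated the variance estimator of CIYZ, which is the subject of a separate theorem in their paper.
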